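# The Strongest Distance Test for the Prize-Collecting Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how far the special distance test for the Prize-Collecting Steiner Problem can be strengthened while remaining valid in every instance that contains the given one. The answer is a new distance. It never exceeds the bottleneck Steiner distance of Uchoa or the prize-constrained distance of Rehfeldt and Koch, and it can be smaller by any factor. The resulting test is $\Pi_2^p$-complete, but takes $O(3^kn^2+2^kn^3)$ time when $k$ terminals have profit below the cost of the tested edge. For unrestricted instances there is a sharp threshold. A valid polynomial test deletes every edge that the new test would delete with all profits halved. Unless P = NP, no valid polynomial test achieves this for any fixed fraction of the profits above one half.

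**keywords** Steiner Problem, Preprocessing, Bottleneck Distance, Computational Complexity

## 1 Introduction

An instance of the *Prize-Collecting Steiner Problem* (PCSP) is a connected graph $G=(V,E)$, with $n$ vertices and $m$ edges, together with rational edge costs $c>0$ and vertex profits $p\ge 0$. The *value* of a subgraph $H$ is $p(V(H))-c(E(H))$, and a tree of maximum value is sought. The vertices in $T=\{i\mid p(i)>0\}$ are the terminals. With large enough terminal profits, one obtains the Steiner Problem in Graphs (SPG).

Exact algorithms for both problems depend on reduction tests. Two central ones for the SPG, the special distance (SD) and the non-terminal degree 3 (NTD-3) tests of Duin and Volgenant [3], use bottleneck Steiner distances. Uchoa [9] defined such a distance for the PCSP, proved that both tests remain valid with it, and showed that it is NP-hard to compute. Rehfeldt and Koch [6] then replaced paths by walks. Their prize-constrained distance, also NP-hard, gives the strongest published SD test for the PCSP that we know of.

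Those tests choose one route and use it to repair every solution containing the tested edge. This article lets the repair depend on the solution, which leads to the *reconnection distance*. Both tests remain valid with it. The SD test becomes best possible in a precise sense: it deletes an edge if and only if that edge is redundant in every instance containing the given one (Theorem 1).

Most of the work concerns how much of this strength can be had efficiently. The exact test is fixed-parameter tractable in the number of terminals of small profit (Theorem 4) and $\Pi_2^p$-complete in general (Theorem 5). A valid polynomial test can match it with half of the profits (Theorem 6). Matching it with any larger fixed fraction is coNP-hard, for valid tests of any kind (Theorem 7). The results are theoretical, and no experiments are reported. Running times count arithmetic operations.

## 2 Known reduction tests for the PCSP

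An edge is *redundant* if some optimal solution avoids it. A *deletion test* accepts certain pairs formed by an instance and one of its edges. It is *valid* if every accepted edge is redundant.

The net cost of a walk is the cost of its edges, each counted once, minus the profit of its vertices other than the ends. Let $u\neq v$.

- The *bottleneck Steiner distance* $B(u,v)$ [9] is the minimum, over simple $u$–$v$ paths, of the largest net cost of a subpath.
- The *prize-constrained distance* $d_{pc}(u,v)$ [6] is the minimum, over $u$–$v$ walks that repeat no vertex of $T\cup\{u,v\}$, of the largest net cost of a subwalk with both ends in $T\cup\{u,v\}$.

Clearly $d_{pc}\le B$. A superscript $-e$ means that the distance is taken in $G-e$. It is infinite if $e$ separates $u$ from $v$. We state the tests for a generic distance $\Delta$.

**Test 1 Special distance (SD)** - *Delete $e=(u,v)$ if $\Delta(u,v)^{-e}\le c(e)$.*

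**Test 2 Non-terminal degree 3 (NTD-3)** - *Let $u$ be a non-terminal with exactly three neighbors. If they can be named $v,w,z$ so that*
$$\Delta(v,w)+\Delta(v,z)\le c(u,v)+c(u,w)+c(u,z),$$
*conclude that $u$ has degree at most 2 in some optimal solution.*

An *extension* of an instance is any instance obtained by adding vertices and edges, possibly none, keeping the old costs and profits. A deletion test is *monotone* if an accepted edge stays accepted in all extensions. This property allows a test to inspect only a part of the graph. Test SD is monotone with $B$ and with $d_{pc}$. Tests using global bounds, or the implied profits introduced for the SPG in [7], need not be monotone.

## 3 Reduction tests with reconnection distances

For an edge set $F$, let $V(F)$ be the set of its endpoints. Given $Z\subseteq V$, we say that $F$ is *attached* to $Z$ if every component of $(V(F),F)$ meets $Z$. Its *net cost* is
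$$N_Z(F)=c(F)-p(V(F)\setminus Z).$$
A *split* is a pair $(X,Y)$ of disjoint nonempty vertex sets, which need not cover $V$. When a split is under discussion, $Z$ denotes $X\cup Y$. The set $F$ *joins* the split if it is attached to $Z$ and one of its components meets both $X$ and $Y$. Let $J(X,Y)$ be the least net cost $N_Z(F)$ of a joining set, or $\infty$ if there is none. The *reconnection distance* is
$$B^*(u,v)=\max\{J(X,Y)\mid (X,Y)\text{ a split},\ u\in X,\ v\in Y\}. \tag{1}$$

One can think of an opponent who owns two networks, one containing $u$ and the other $v$, and has already collected their profits. Then $B^*(u,v)$ is the net budget that always suffices to unite them.

For an example, take vertices $u,v,s,t$, where $p(t)=4$ and the other profits are zero. Join $s$ to $u,v,t$ at cost 3, and $t$ to $u,v$ at cost 5. Here $B(u,v)=d_{pc}(u,v)=6$. If $t\in Z$, one of the edges of cost 5 joins the split. If $t\notin Z$, the star at $s$ joins it at net cost $9-4=5$. So $B^*(u,v)\le5$, and SD would delete an additional edge $(u,v)$ of cost 5.

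**Theorem 1** *An edge $e=(u,v)$ is redundant in every extension of the instance if and only if $B^*(u,v)^{-e}\le c(e)$. Hence Test SD with $B^*$ is valid and monotone, and it accepts every edge accepted by any valid monotone test.*

**Proof:** Suppose that the inequality holds. We use the exchange argument of [3, 9]. Let $R$ be an optimal solution of an extension, with $e\in R$. Let $X$ and $Y$ be the vertices of $V$ in the two components of $R-e$. Some $F\subseteq E\setminus\{e\}$ joins $(X,Y)$ with $N_Z(F)\le c(e)$. The graph $(R-e)\cup F$ is connected and its value is at least that of $R$. Any of its spanning trees is optimal and avoids $e$.

Conversely, let $(X,Y)$ be a split of $G-e$ with $u\in X$, $v\in Y$ and $J(X,Y)>c(e)$. Choose $\varepsilon>0$ with $c(e)+\varepsilon|Z|<J(X,Y)$. Add a vertex $x^*$ adjacent to all of $X$ and a vertex $y^*$ adjacent to all of $Y$, using edges of cost $\varepsilon$. Give both a profit $\Omega$ so large that every optimal solution contains them. The new edges and $e$ form a tree of value
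$$2\Omega+p(Z)-c(e)-\varepsilon|Z|.$$
If a tree contains $x^*$ and $y^*$ but not $e$, its old edges join $(X,Y)$. Its value is then at most $2\Omega+p(Z)-J(X,Y)$, which is smaller. So every optimal solution of this extension uses $e$. ∎

**Theorem 2** *One always has $B^*(u,v)\le d_{pc}(u,v)\le B(u,v)$. The ratio $d_{pc}/B^*$ is unbounded.*

**Proof:** Take a walk attaining $d_{pc}(u,v)$ and a split as in (1). The walk has a subwalk from $X$ to $Y$ with no inner vertex in $Z$, whose edges join the split. Prolong this subwalk, where necessary, until both ends are in $T\cup\{u,v\}$. No profit is gained by this, so the original net cost was at most $d_{pc}(u,v)$.

For the ratio, take a path $u=w_0,\dots,w_q=v$. For $0<i<q$, add a pendant path $w_i,a_i,b_i$. All costs are 1, $p(a_i)=1$, $p(b_i)=3q$, and the other profits are zero. A walk cannot visit $b_i$ without repeating $a_i$, so $d_{pc}(u,v)\ge q$. If a split omits some $b_i$, the whole edge set joins it at negative net cost. Otherwise two consecutive members of $u,b_1,\dots,b_{q-1},v$ lie on different sides, and they are at distance at most 5. Thus $B^*(u,v)\le 5$. The split $(\{u\},V\setminus\{u\})$ shows that $B^*(u,v)>0$. ∎

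**Theorem 3** *Test NTD-3 with $B^*$ is valid.*

**Proof:** Let $C$ be the total cost of the edges at $u$, and $c_0$ the smallest of the three costs. Put $\beta_w=B^*(v,w)$, $\beta_z=B^*(v,z)$ and $\beta_v=\min\{\beta_w,\beta_z\}$. Any two of these positive numbers sum to at most $C$. A split that separates a neighbor $i$ of $u$ from the other two has $J\le\beta_i$.

Let $R$ be optimal with $u$ of degree 3. Let $R_v,R_w,R_z$ be the components of $R-u$, and $Z=V(R)\setminus\{u\}$. By optimality, every set attached to $Z$ has nonnegative net cost. For each neighbor $i$, let $F_i$ be a joining set of least net cost for $(V(R_i),Z\setminus V(R_i))$.

Suppose that $F_i$ uses $u$. Removing its edges at $u$ leaves a cheaper set attached to $Z$, which therefore does not join. So $F_i$ contains $(u,i)$ and another edge at $u$, and $\beta_i\ge N_Z(F_i)\ge c(u,i)+c_0$. This cannot hold for both of the two most expensive edges $(u,i)$, since the sum would be $C+c_0$. Hence some $F_i$ avoids $u$.

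Let $H=(R-u)\cup F_i$. If $H$ is disconnected, its two components separate some neighbor $j\ne i$ from the other two. In that case add a joining set of net cost at most $\beta_j$. We get a connected graph of value at least that of $R$. If it contains all three edges at $u$, two of them close a cycle with a path of $H$, and one can be removed. A spanning tree is then the required solution. ∎

## 4 Computing Reconnection Distances

Consider the following problem.

**Reconnection Distance**
**Instance:** A PCSP instance, distinct vertices $u,v$ and a number $b>0$.
**Question:** Is $B^*(u,v)\le b$?

Let $L=\{t\in T\setminus\{u,v\}\mid p(t)<b\}$ and $k=|L|$. Call a vertex set a *candidate* if it is obtained from $T\cup\{u,v\}$ by removing a subset of $L$. Call $Z$ *stable* if $N_Z(F)\ge0$ for every $F$ attached to $Z$.

**Lemma 1** *If $B^*(u,v)>b$, there is a split with $u\in X$, $v\in Y$ and $J(X,Y)>b$ such that $Z$ is a stable candidate.*

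**Proof:** Among the splits with $u\in X$, $v\in Y$ and $J>b$, choose one with $|Z|$ maximum. We claim that
$$N_Z(F)>0\quad\text{whenever } F \text{ is attached to } Z \text{ and } V(F)\not\subseteq Z. \tag{2}$$
A set $F$ violating (2) does not join the split, since $b>0$. Adding each of its components to the side it meets gives a larger split. This one is joined by some $F'$ of net cost at most $b$. Then $F\cup F'$ joins $(X,Y)$ at net cost at most $b$, a contradiction. So (2) holds and $Z$ is stable.

Suppose that a vertex of profit at least $b$ lies outside $Z$. Let $H$ be a tree of maximum value in $G-Z$. This value is at least $b$. Put $Z'=Z\cup V(H)$. Some $F'$ joins $(X,Y\cup V(H))$ with $N_{Z'}(F')\le b$. Let $K$ be the component of $H\cup F'$ containing $H$.

If $K$ meets $Z$, then $E(H)\cup F'$ violates (2). Otherwise, by the choice of $H$, the edges of $F'$ in $K$ have nonnegative net cost with respect to $Z'$. The other edges of $F'$ then join $(X,Y)$ at net cost at most $b$. Both cases are impossible, so $Z\supseteq T\setminus L$.

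Finally, remove from $X$ and $Y$ all non-terminals other than $u,v$. Net costs do not change, and no new attached or joining sets appear. ∎

**Theorem 4** *Reconnection Distance can be decided in $O(3^kn^2+2^kn^3)$ time.*

**Proof:** Let $st(S)$ be the minimum cost of a tree containing $S$. For a candidate $Z$ and $x,y\in Z$, define
$$\ell_Z(x,y)=\min\{st(Q\cup\{x,y\})-p(Q)\mid Q\subseteq L\setminus Z\}.$$
All terminals outside $Z$ are in $L$. So $\ell_Z(x,y)$ is the least net cost of a connected subgraph containing $x$ and $y$.

Net costs add over components. Hence $Z$ is stable if and only if $\ell_Z(x,x)\ge0$ for all $x\in Z$. In that case, every partition $(X,Y)$ of $Z$ satisfies
$$J(X,Y)=\min\{\ell_Z(x,y)\mid x\in X,\ y\in Y\}.$$
By Lemma 1, $B^*(u,v)>b$ if and only if, for some stable candidate $Z$, the pairs with $\ell_Z\le b$ form a graph on $Z$ in which $u$ and $v$ are disconnected.

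Compute all standard distances in $O(n^3)$ time. For a fixed $x$, the Dreyfus–Wagner recursion [2] on $L\cup\{x\}$ gives $st(Q\cup\{x,y\})$ for all $Q\subseteq L$ and $y\in V$ in $O(3^kn+2^kn^2)$ time. There are $3^k$ pairs $(Z,Q)$, so the remaining work takes $O(3^kn^2)$ time. ∎

For $k=0$ this is the classical SPG test. The test remains polynomial for $k=O(\log n)$, however many terminals there are. Lowering profits cannot decrease $B^*$. So on any instance one obtains a valid test by keeping a few terminals of $L$ and ignoring the profits of the rest of $L$.

Both hardness proofs below use the following bookkeeping. Let $F$ join $(X,Y)$. After discarding edges, which loses no profit, we may assume that $F$ becomes a tree when $X$ and $Y$ are each shrunk to a vertex. Let $P$ be its $X$–$Y$ path. Remove an edge $f$ of $P$ and root the two parts at $X$ and $Y$. The *charge* of a non-root vertex is the cost of its parent edge minus its profit. For every choice of $f$,
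$$N_Z(F)=c(f)+\text{the sum of the charges}. \tag{3}$$

**Theorem 5** *Reconnection Distance is $\Pi_2^p$-complete.*

**Proof:** Membership follows from (1). We reduce from deciding $\forall x\,\exists y\,\Phi(x,y)$ with $\Phi$ in 3-CNF, which is $\Pi_2^p$-complete [8].

Let $\Phi$ have $q$ clauses. Each occurrence $o$ of a literal receives a set $S_o$ of *items*:

- Each clause has an item, shared by the sets of its occurrences.
- Each pair of complementary occurrences of an existential variable has an item, shared by their two sets.
- Each occurrence $o$ of a universal variable has a private item $t_o\in S_o$.

Let $\nu\ge q$ be the number of items, $A=6\nu$ and $b=4A-q$. The items are terminals of profit $3A+2$. The non-terminals are $u,v,r$ and one vertex $s_o$ per occurrence. Join $r$ to $u$ and $v$ at cost $2A$. Join $s_o$ to $r$ at cost $2|S_o|-1$, and to each item of $S_o$ at cost $3A$.

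There are also *blocking* edges, of cost $b$. They join $t_o$ to $u$ if $o$ is positive and to $v$ if $o$ is negative. They join $t_o$ to $t_{o'}$ if $o,o'$ are complementary. They join every other item to both $u$ and $v$.

Suppose that the formula is true, and take a split with $u\in X$, $v\in Y$. If a blocking edge runs between $X$ and $Y$, then $J\le b$. Otherwise all items in $Z$ are private, and no two are complementary. Choose $x$ falsifying their occurrences, extend it to a satisfying assignment, and pick one true occurrence per clause. The $q$ corresponding sets are disjoint and miss $Z$. The path $u,r,v$ together with the full stars of those $q$ vertices $s_o$ has net cost $4A-q=b$.

Suppose now that some $x$ has no satisfying extension. Let $X$ consist of $u$ and the private items of the false positive occurrences. Let $Y$ consist of $v$ and the private items of the false negative occurrences. No edge runs between $X$ and $Y$. Any family of disjoint sets $S_o$ missing $Z$ has at most $q-1$ members. Take a joining set $F$ and apply (3).

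If $P=u,r,v$, choose $f=(r,v)$, so that $r$ has charge $2A$. An item whose parent edge is blocking has positive charge. Every other item outside $Z$ has charge $-2$, and we group it with its parent $s_o$. Such a group is negative only if $s_o$ is a child of $r$ and all items of $S_o$ are its children. Its total is then $-1$. Thus $N_Z(F)\ge4A-(q-1)>b$.

Otherwise choose as $f$ the more expensive of the two end edges of $P$. It costs $3A$ or $b$. The other end edge gives its child a charge of at least $2A$ in the first case, and at least $A-q-2$ in the second. The remaining charges total at least $-2\nu$. Thus $N_Z(F)\ge5A-2q-2-2\nu>b$. ∎

## 5 Reduction tests in polynomial time

Let $B^*_\lambda$ be the reconnection distance after all profits are multiplied by $\lambda\in[0,1]$. Test SD with $B^*_\lambda$ is valid for the original instance, and it gets stronger as $\lambda$ grows. This section shows that $\lambda=1/2$ is the largest value a valid polynomial test can match, unless P = NP.

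The algorithm is the moat growing procedure of Goemans and Williamson [4], run with halved profits. Chaudhuri et al. [1] used such a procedure to compare trees with paths between two given vertices. What has to be added here is a guarantee that holds for all splits at once.

**Theorem 6** *Given distinct vertices $u,v$ of a connected instance, one can compute in $O(nm)$ time a number $D(u,v)$ with*
$$B^*(u,v)\le D(u,v)\le B^*_{1/2}(u,v).$$
*Hence Test SD with $D$ is valid, runs in polynomial time, and accepts every edge accepted with $B^*_{1/2}$.*

**Proof:** Set $p(u)=p(v)=c(E)+1$, which changes neither bound. Maintain a partition of $V$ into *clusters*, initially singletons. Every past or present cluster $S$ has a width $w_S$, initially 0. Define the *load* of a vertex and the *reserve* of a cluster by
$$a(i)=\sum_{S\ni i}w_S,\qquad \sigma(C)=p(C)-2\sum_{S\subseteq C}w_S.$$
A present cluster is *active* if its reserve is positive. As time $t$ runs from 0, the widths of the active clusters grow at unit rate. When an edge $(i,j)$ between two clusters satisfies $a(i)+a(j)=c(i,j)$, those clusters merge. Simultaneous merges are done one at a time. Stop at the time $\tau$ when the clusters of $u$ and $v$ merge, and put $D(u,v)=2\tau$.

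Reserves are nonnegative and add up at a merge. The clusters containing exactly one end of an edge have total width at most its cost. So, while the clusters of $u$ and $v$ are distinct and active, a $u$–$v$ path shows that $2t\le c(E)$. Their reserves are at least $c(E)+1-2t$, so they stay active until they merge. There are $O(n)$ merges and deactivations, each found in $O(m)$ time.

*Invariants.* At time $t$, every present cluster $C$ has the following properties.

1. If $C$ is active, it contains a vertex of load $t$.
2. For all nonempty $Z\subseteq C$ and $i\in C$, some edge set $F$ inside $C$ is attached to $Z$ and satisfies $i\in Z\cup V(F)$ and $N_Z(F)\le t-a(i)$.
3. For all $i,j\in C$, possibly equal, some connected subgraph inside $C$ contains both and has value at least $a(i)+a(j)+\sigma(C)$.

These hold initially. Growth preserves them, since $t-a(i)$ does not decrease and $a(i)+a(j)+\sigma(C)$ is constant. Suppose that $C_1$ and $C_2$ merge through the edge $g=(g_1,g_2)$, where $g_1\in C_1$ and $c(g)=a(g_1)+a(g_2)$. Property 1 is preserved, because an active union has an active part.

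For Property 2, assume by symmetry that $i\in C_1$. If $Z$ meets $C_1$, use Property 2 in $C_1$. Otherwise unite $g$, the set given by Property 2 for $Z,g_2$, and the subgraph given by Property 3 for $g_1,i$. The net cost is at most
$$c(g)+(t-a(g_2))-(a(g_1)+a(i))=t-a(i).$$

For Property 3 with $i\in C_1$ and $j\in C_2$, unite $g$ with the subgraphs for $i,g_1$ and for $g_2,j$. By symmetry, the remaining case is $i,j\in C_1$. Let $H$ be their subgraph in $C_1$. It suffices if $\sigma(C_2)=0$. Otherwise $C_2$ contains a vertex $h$ of load $t$. Add to $H$ the set given by Property 2 for $V(H),g_1$, the edge $g$, and the subgraph for $g_2,h$. The value increases by at least
$$-(t-a(g_1))-c(g)+(a(g_2)+t+\sigma(C_2))=\sigma(C_2),$$
as required.

*The first inequality.* Take a split with $u\in X$ and $v\in Y$. Consider the first merge creating a cluster that meets both sides. With the notation above, we may assume that $C_1$ meets only $X$ and $C_2$ meets only $Y$. Apply Property 2 to $X\cap C_1,g_1$ and to $Y\cap C_2,g_2$. With $g$, these two sets join the split at net cost at most $2t\le 2\tau$.

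*The second inequality.* Consider the clusters formed before the last merge. Let $Z$ be the set of vertices of load $\tau$. Let $X$ consist of those in the last such cluster containing $u$, and let $Y=Z\setminus X$. Then $u\in X$, $v\in Y$, and no cluster meets both sides. Let $F$ join this split and put $Q=V(F)\setminus Z$.

Call a cluster *dead* if it was inactive for a positive length of time. The maximal dead clusters partition $V\setminus Z$. Let $C$ be one of them. The clusters inside $C$, including $C$, have total width $p(C)/2$. Those missing $Q$ have total width at most $p(C\setminus Q)/2$, because the maximal ones among them are disjoint and have nonnegative reserves. Summing over $C$, the clusters that meet $Q$ and miss $Z$ have total width at least $p(Q)/2$.

Some edge of $F$ leaves each of these clusters, since $F$ is attached to $Z$. Moreover, $F$ contains a path from some $x\in X$ to some $y\in Y$. It leaves every cluster containing $x$ or $y$, and those have total width $2\tau$. Therefore $c(F)\ge2\tau+p(Q)/2$. With halved profits, $F$ has net cost at least $2\tau$. ∎

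The next theorem does not assume monotonicity. It even allows some slack in the cost of the edge.

**Theorem 7** *Fix rationals $\lambda$ and $\beta$ with $1/2<\lambda\le1$ and $1\le\beta<(4\lambda+2)/(2\lambda+3)$. Every valid deletion test that accepts all edges $e=(u,v)$ with $\beta\,B^*_\lambda(u,v)^{-e}\le c(e)$ is coNP-hard.*

**Proof:** Put $\pi=4/(2\lambda+1)$ and $\eta=(2\lambda+3)/(2\lambda+1)$. Then
$$1<\pi<\eta\le\beta\eta<2,\qquad 2\eta-\pi=2,\qquad 3-\lambda\pi=\eta.$$
Given a 3-CNF formula $\Phi$, we build an instance with an edge $e=(u,v)$ of cost $\beta\eta$. If $\Phi$ is unsatisfiable, then $B^*_\lambda(u,v)^{-e}\le\eta$, so the test accepts $e$. If $\Phi$ is satisfiable, then $e$ is in every optimal solution, so the test rejects it.

*Construction.* For each clause $l_1\vee l_2\vee l_3$, introduce its own auxiliary variables $y_1,y_2$ and the clauses
$$l_1\vee y_1,\qquad l_2\vee y_1\vee\bar y_2,\qquad l_2\vee\bar y_1\vee y_2,\qquad l_3\vee\bar y_2.$$
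With $y_0$ true and $y_3$ false, they say that $y_{i-1}\ne y_i$ implies $l_i$. Let $\Psi$ consist of all these clauses, together with $g\vee\bar g$ for every variable $g$, original or auxiliary. It is satisfiable if and only if $\Phi$ is.

Besides $u$, $v$ and $e$, the graph has the following parts.

- Each literal $l$ of $\Psi$ has a non-terminal *hub* $h_l$. It is joined at cost 1 to $u$ if $l$ is positive, and to $v$ otherwise.
- Each clause of $\Psi$ has a *checker*, joined at cost 2 to the hubs of its literals.
- Each auxiliary variable $y$ is a vertex, joined at cost 1 to $h_y$ and $h_{\bar y}$.
- Each original variable $x$ has terminals $t_x,t_{\bar x}$ of profit $\pi$, joined at cost 1 to $h_x,h_{\bar x}$ respectively. There is also a path $u,t_x,t_{\bar x},v$ whose edges each cost $\eta$.
- Each clause of $\Phi$ has three non-terminal *links* $s_1,s_2,s_3$. Link $s_i$ is joined at cost 1 to $y_{i-1}$, $y_i$ and $t_{l_i}$, where $y_0=u$ and $y_3=v$.

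The checkers, the auxiliary variables, $u$ and $v$ are *heavy*: they have profit $2c(E)$.

*Unsatisfiable case.* Take a split of $G-e$ with $u\in X$, $v\in Y$, and use profits $\lambda p$. If a heavy vertex is outside $Z$, then $E\setminus\{e\}$ joins the split at negative net cost. If $t_x,t_{\bar x}\in Z$ for some $x$, an edge of cost $\eta$ joins it.

Otherwise some assignment makes true every $l$ with $t_l\in Z$. It falsifies a clause of $\Phi$, so $t_{l_1},t_{l_2},t_{l_3}\notin Z$ for that clause. For some $i$ we have $y_{i-1}\in X$ and $y_i\in Y$. The star at $s_i$ then joins the split at net cost $3-\lambda\pi=\eta$.

*Satisfiable case.* Now use the full profits. Every optimal solution contains all heavy vertices. Among the trees that do so, it minimizes the *weight*, defined as edge cost minus the profit of the vertices $t_l$. Let $\Psi$ have $M$ clauses, $n_a$ auxiliary variables and $n_o$ original variables. Put
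$$\Lambda=2M+2n_a+(2-\pi)n_o.$$
Take $e$ and connect to its ends the hubs of the true literals of a satisfying assignment of $\Psi$. Hang from those hubs the checkers, the auxiliary variables and the terminals $t_l$ of true literals. This tree has weight $\Lambda+c(e)<\Lambda+2$.

It remains to show that a tree $R$ containing all heavy vertices but not $e$ has weight at least $\Lambda+2$. Apply (3) with $X=\{u\}$ and $Y=\{v\}$, ignoring the heavy profits. Every edge costs at least 1. The checkers of the clauses $g\vee\bar g$ force $R$ to contain a hub of every variable. For any choice of $f$ on the $u$–$v$ path $P$, group the charges as follows.

- A checker has charge at least 2.
- An auxiliary variable and its hubs in $R$ total at least 2, and at least 3 if both hubs are in $R$.
- The group of an original literal $l$ contains those of $h_l,t_l$ that are in $R$. If $h_l\notin R$ and the parent of $t_l$ is a link, it contains that link too. The total is at least $2-\pi$ if $h_l\in R$, and at least $\eta-\pi>0$ whenever the group is nonempty.
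- Every other link in $R$ is *spare* and has charge at least 1.

The groups are disjoint, since a link is adjacent to only one vertex $t_l$. So the charges total at least $\Lambda$. Call the excess the *surplus*. We choose $f$ so that $c(f)$ plus the surplus is at least 2.

1. If an auxiliary variable has both hubs in $R$, any $f$ will do.
2. If $P$ visits a checker, take $f$ of cost 2.
3. If $P$ uses an edge $(t_x,t_{\bar x})$, take it as $f$. Both groups of $x$ are nonempty, so the surplus is at least $\eta-\pi$. The sum is at least $2\eta-\pi=2$.
4. If $P$ uses an edge between a link and a vertex $t_l$, take it as $f$. That link is then spare.

Suppose that none of these cases applies. Color the vertices of $R$ other than links and checkers. The color *true* goes to $u$, to $h_l$ and $t_l$ for positive $l$, and to the auxiliary variables $y$ with $h_y\in R$. The others are *false*. No edge of $P$ joins the two colors. Hence $P$ contains a subpath $y_{i-1},s_i,y_i$ whose ends have different colors.

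By construction, $\Psi$ then has a clause consisting of $l_i$ and of auxiliary literals whose hubs are not in $R$. Its checker forces $h_{l_i}\in R$. So $s_i$ is spare, and any $f$ will do. ∎

Theorem 7 also limits tests that are not polynomial. The conditions of SD with $B$ or $d_{pc}$ have short certificates, namely a path or a walk. Unless NP = coNP, no valid test with polynomially checkable certificates matches $B^*_\lambda$ for any $\lambda>1/2$.

Finally, take $\lambda=\beta=1$ in the construction. Exactly $2n_o$ terminals have profit below $c(e)$, and $B^*(u,v)^{-e}\le c(e)$ if and only if $\Phi$ is unsatisfiable. The Exponential Time Hypothesis [5] excludes algorithms for 3-SAT that are subexponential in the number of variables. Under that hypothesis, the running time of Theorem 4 cannot be improved to $2^{o(k)}$ times a polynomial.
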